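\documentclass[english,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ug}{\underline{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Constructive Safety Control: A Shrinking-Box Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Wu, Liu and Jiang (June 2024) on safety control of uncertain nonlinear cascades with several disjoint unsafe sets. The theorem bounds the safety certificates and the remaining states under explicit gain conditions. These conditions presuppose that the optimization-based safety law is well defined and Lipschitz, which we state as a hypothesis. The proof encloses the state in a box with sides $r$ and $\gamma(r)$, where $\gamma$ is the gain of the safety loop, and lets the product $r\gamma(r)$ decay exponentially. One first-contact argument then replaces the subsystem trajectory estimates, the smoothing of gains and the small-gain induction. It gives explicit transient bounds and constants no larger than the original ones, and it allows equality in the small-gain conditions. The hypothesis on the safety law is verified for convex domains and Lipschitz, suitably bounded data. Examples show that it is not automatic.
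\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{eeping} a plant away from obstacles while it follows a nominal command is a basic task of feedback control. Quadratic programs (QPs) built from barrier functions do this for plants of relative degree one \cite{Ames}, and backstepping extends barrier designs to cascades \cite{Taylor}. In a cascade, the output of the QP is a reference that the inner loops must track, so its rate of change has to be bounded. Several simultaneous constraints can destroy such a bound \cite{WLEJ}.

Wu, Liu and Jiang \cite{WLJ} overcome this by replacing the feasible set with a polyhedron whose normals are fixed, and by closing one tracking loop for each further state. Their main result, \cite[Theorem 3]{WLJ}, states that the closed loop is practically safe. Its proof first derives an input-to-state estimate for the trajectories of each subsystem. It then enlarges the gains to smooth ones by \cite[Lemma C.1]{LJH}, and closes the loops one after another by \cite[Lemma D.1]{LJH}. Regularity of the QP is obtained from Hager's theorem \cite{Hager}. A revised version \cite{WLJrev} changes the hypotheses and the objective, and is again built on a small-gain synthesis. We work with the June 2024 statement and its numbering.

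General small-gain theory, surveyed in \cite{Survey}, offers two routes to such a result. The trajectory-based route of \cite{JTP} iterates estimates over time intervals, as does the recent safety version \cite{WangLJ}. The Lyapunov route \cite{JMW,DRW} is the closest to ours, and the use of a maximum of rescaled certificates is taken from it. That route constructs smooth or locally Lipschitz scalings that strictly dominate the gains, differentiates the nonsmooth maximum, and applies a comparison lemma.

This paper shows that none of these steps is needed here. Consider the box in which every certificate is at most $\gamma(r)$ and every tracking error is at most $r$. For $r$ above a threshold, the gain conditions say that a quantity touching its bound decreases at a fixed exponential rate. Now shrink the box so that the \emph{product} $r\gamma(r)$ decays at a slightly lower rate. Both factors decrease, so neither decays faster than the product, and the state can never reach a face. The gain $\gamma$ is never differentiated or modified. First-contact arguments are classical \cite{Walter}; we have not seen the product used in this way. The controller and the pointwise estimates come from \cite{WLJ}, and everything we use about them is proved below.

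The theorem concerns a given controller, and its gain conditions contain a Lipschitz constant of the safety law. It therefore has a meaning only when that law is well defined and Lipschitz, and we prove it in all such cases. These two properties do not follow from the standing assumptions of \cite{WLJ}, so we list them as hypotheses and give sufficient conditions separately. The material is arranged in three parts:
\begin{itemize}
\item Sections \ref{sec_problem} and \ref{sec_law} describe the problem and the safety law;
\item Section \ref{sec_main} states and proves the main theorem;
\item the appendices, which that proof does not use, study when the safety law is well defined and Lipschitz.
\end{itemize}

\section*{Notations and Preliminaries}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. Gradients are column vectors. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings. The class $\mathcal K^e$ consists of the continuous, strictly increasing functions that are defined on an open interval around $0$ and vanish at $0$. Inequalities between functions are pointwise. Empty sums and empty maxima are zero. Recall that the projection onto a nonempty closed convex set is unique and $1$-Lipschitz.

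\section{Problem Formulation}\label{sec_problem}

The plant is the cascade
\begin{align}
\dot x_i=f_i(z_i)+(g_i+\delta_i(z_i))x_{i+1},\qquad i=1,\ldots,m,\label{plant}
\end{align}
where $x_i\in\R^{n_i}$, $z_i=[x_1;\ldots;x_i]$, and $x_{m+1}=u$ is the input. The matrices $g_i$ are constant, and $f_i,\delta_i$ are locally Lipschitz. We are given a nominal controller $\rho_0:\R^{n_1}\to\R^{n_2}$ and certificates $V_1,\ldots,V_{n_c}:\X\to\R_+$ on a nonempty open set $\X\subseteq\R^{n_1}$. Put $\breve V=\max_jV_j$. The feedback has the form
\begin{align}
x_2^*=\rho_1(x_1),\qquad x_{i+1}^*=\rho_i(\tilde x_i)\quad(2\le i\le m),\qquad u=x_{m+1}^*,\label{feedback}
\end{align}
with tracking errors $\tilde x_i=x_i-x_i^*$. In particular, $\tilde x_{m+1}=0$.

The law $\rho_1$ is defined only on $\X$, so a solution has $x_1(t)\in\X$ throughout its maximal interval $\mathcal I$; see also Remark \ref{rem_complete}. The objective is to find $\breve\beta,\breve\beta_i\in\mathcal{KL}$ and constants $\breve c,\breve c_i$ such that every solution satisfies
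\begin{align}
\breve V(x_1(t))\le\max\{\breve\beta(N,t),\breve c\},\qquad
|x_i(t)|\le\max\{\breve\beta_i(N,t),\breve c_i\}\label{objective}
\end{align}
for $t\in\mathcal I$ and $2\le i\le m$, where
\[
N=\max\{\breve V(x_1(0)),|\rho_0(x_1(0))|,|x_2(0)|,\ldots,|x_m(0)|\}.
\]

The following assumptions are those of \cite[Theorem 3]{WLJ}.

\begin{assumption}\label{as_plant}
There are $\bar f_1,\ldots,\bar f_m\in\mathcal K\cup\{0\}$ and constants $\ug,\bar g,\bar\delta,c_{x_1}\ge0$ such that
\[
|f_i(z_i)|\le\sum_{j=1}^i\bar f_j(|x_j|),\qquad
\lambda_{\min}^{1/2}(g_ig_i^T)\ge\ug,\qquad |g_i|\le\bar g,\qquad|\delta_i(z_i)|\le\bar\delta<\ug
\]
for all $i$ and $z_i$, and $\bar f_1(|x_1|)\le c_{x_1}$ on $\X$.
\end{assumption}

\begin{assumption}\label{as_cert}
Each $V_j$ is continuously differentiable with nowhere vanishing gradient. There are $v_j>0$ and $\eta>0$ such that the sets $\{V_j\ge v_j\}$ are pairwise disjoint and $|\nabla V_j|\ge\eta$ on $\{V_j\ge v_j\}$.
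\end{assumption}

\begin{assumption}\label{as_nominal}
The function $\rho_0$ is continuously differentiable, and $|\rho_0|\le\bar\rho_0$ for a constant $\bar\rho_0$.
\end{assumption}

We abbreviate
\[
\varepsilon=\bar\delta/\ug,\qquad\sigma=1/(1-\varepsilon),\qquad G=\bar g+\bar\delta.
\]

\section{Design Ingredient: The Reshaped Safety Law}\label{sec_law}

This section recalls the law $\rho_1$ of \cite{WLJ} and proves the two facts about it that we need: it satisfies the safety constraints, and its size is controlled by $\rho_0$ and $\breve V$.

\subsection{Safety Controller Design}

For $x\in\X$, omitting the argument where convenient, let
\begin{gather*}
a_j=\frac{g_1^T\nabla V_j}{|g_1^T\nabla V_j|},\qquad b_j=-\alpha_j(V_j-v_j),\\
\mathcal U_c(x)=\{u\in\R^{n_2}:a_j^Tu+\varepsilon|u|\le b_j\text{ for all }j\}.
\end{gather*}
Here $\alpha_j=\alpha\circ\bar\alpha_j^{-1}$ on $(-v_j,\infty)$, where $\alpha,\bar\alpha_j\in\mathcal K^e$ are design functions with
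\begin{align}
V_j-v_j\le\bar\alpha_j(D_j)\ \text{ on }\X,\qquad
-\alpha(-s)\ge\sigma(1+\varepsilon)\alpha(s)\ \text{ for }s\ge0,\label{alpha}
\end{align}
and $D_j(x)=\sgn(V_j(x)-v_j)\dist(x,\{V_j=v_j\})$.

The reshaped set is built around the point $\rho_s$, with widths $w_j$:
\[
\rho_s=\sigma\sum_j\min\{b_j,0\}\,a_j,\qquad
w_j=\frac{b_j-a_j^T\rho_s-\varepsilon|\rho_s|}{1+\varepsilon}.
\]
This is the selection of \cite{WLJ}, written as in \cite{WLJrev}. By disjointness, at most one term of the sum is nonzero.

Fix $k_\phi\ge0$ and $\varepsilon\le\bar c<c_A<1$, and put $\bar c_A=\cos(\arcsin\bar c+\arccos c_A)>0$. Fix a finite set $\mathcal L$ of unit vectors such that every nonzero $p\in\R^{n_2}$ is a nonnegative combination of elements of $\mathcal L$ making an angle at most $\arccos c_A$ with $p$. The normalized vertices of a fine grid on the surface of a centered cube form such a set. Define
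\begin{align}
\mathcal U_L(x)=\big\{u:\ &l^T(u-\rho_s)\le\max\{l^Ta_j,\bar c_A\}\,w_j+k_\phi\max\{\bar c_A-l^Ta_j,0\}\notag\\
&\text{for all }l\in\mathcal L\text{ and all }j\big\},\label{UL}
\end{align}
and
\begin{align}
\rho_1(x)=\argmin_{u\in\mathcal U_L(x)}|u-\rho_0(x)|^2.\label{rho1}
\end{align}
The reshaping in \cite{WLJ} requires its center to be feasible. Accordingly, we call $\rho_1$ \emph{well defined} if functions satisfying \eqref{alpha} have been chosen and $\rho_s(x)\in\mathcal U_c(x)$ for all $x\in\X$.

\begin{lemma}\label{lem_law}
Under Assumptions \ref{as_plant} and \ref{as_cert}, if $\rho_1$ is well defined, then \eqref{rho1} has a unique solution for each $x\in\X$, and
\begin{align}
\rho_1(x)\in\mathcal U_c(x),\qquad|\rho_1(x)|\le|\rho_0(x)|+\gamma_0(\breve V(x)),\label{law}
\end{align}
where $\gamma_0\in\mathcal K$ is given by $\gamma_0(s)=\sigma\max_j\alpha_j(s)$.
\end{lemma}

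The next result serves only to check the hypothesis on $\rho_1$ in the main theorem. It is proved in Appendix \ref{app_proof}. Appendix \ref{app_examples} shows that some additional conditions of this kind are unavoidable.

\begin{proposition}\label{prop_regular}
Let Assumptions \ref{as_plant}--\ref{as_nominal} and \eqref{alpha} hold.
\begin{enumerate}
\item If $\X$ is convex, then $\rho_1$ is well defined. The same holds if each $V_j$ has a continuous extension to the convex hull of $\X$ that equals $v_j$ only at points of $\X$.
\item If $\rho_1$ is well defined, the functions $\rho_0,a_j,b_j$ are Lipschitz on $\X$, and each $b_j$ is bounded below, then $\rho_1$ is Lipschitz on $\X$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Lemma \ref{lem_law}}

We condense the arguments of \cite{WLJ,WLHJC}. Since $\rho_s\in\mathcal U_c$, all $w_j$ are nonnegative, so $\rho_s\in\mathcal U_L$. The projection $P$ onto $\mathcal U_L$ therefore exists, and
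\[
|\rho_1|\le|P(\rho_0)-P(0)|+|P(0)|\le|\rho_0|+|\rho_s|\le|\rho_0|+\gamma_0(\breve V).
\]

Now fix $u\in\mathcal U_L$ and $j$. Choose a unit vector $\nu$ with $\nu^Tu=|u|$, and put $p=a_j+\varepsilon\nu$. The angle between $p$ and $a_j$ is at most $\arcsin\varepsilon$. Hence $p$ is a nonnegative combination of vectors $l\in\mathcal L$ with $l^Ta_j\ge\bar c_A$. For these vectors, \eqref{UL} reads $l^T(u-\rho_s)\le(l^Ta_j)w_j$. Taking the combination gives $p^T(u-\rho_s)\le(p^Ta_j)w_j\le(1+\varepsilon)w_j$, so
\[
a_j^Tu+\varepsilon|u|=p^Tu\le a_j^T\rho_s+\varepsilon|\rho_s|+(1+\varepsilon)w_j=b_j.
\]
Thus $\mathcal U_L\subseteq\mathcal U_c$, which proves the lemma.

\section{Safety of the Controlled Cascade}\label{sec_main}

\subsection{Tracking Laws and Gain Conditions}

For $2\le i\le m$, let $\kappa_i\in\mathcal K_\infty$ be continuously differentiable, and set
\begin{align}
\rho_i(e)=-\sigma\kappa_i(|e|)\frac{g_i^Te}{|g_i^Te|}\quad(e\ne0),\qquad\rho_i(0)=0.\label{rhoi}
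\end{align}

Let $k_1$ be a Lipschitz constant of $\rho_1$; it is enough that the same $k_1$ works near each point of $\X$. Let $\gamma_*\in\mathcal K$ be any function with $|\rho_1|\le\gamma_*(\breve V)+\bar\rho_0$ on $\X$, for instance $\gamma_0$. It is called $\gamma_{x_2^*,V}$ in \cite{WLJ}.

The conditions involve constants $\theta>0$, $c_j>v_j$ and $k_2,\ldots,k_m$. They also involve a gain $\gamma=\gamma_{1,2}$ and, for $2\le i\le m$, gains $\gamma_{i,i+1}$ and $\gamma_{i,j}$, where $j$ ranges over the labels $J_i=\{x_1,\rho_0,1,\ldots,i-1\}$. The gains are of class $\mathcal K_\infty$, since their inverses are used on all of $\R_+$.\footnote{The gain of a vanishing signal ($\tilde x_{m+1}$, or $c_{x_1}$ when it is zero) may be set to zero and its term omitted from \eqref{C3}. The proof is unchanged.} We require
\begin{align}
\alpha_j\big((1-v_j/c_j)V_j(x)\big)&\ge\theta V_j(x)+(1+\varepsilon)\gamma^{-1}(V_j(x))+\bar f_1(|x|)/\ug\label{C1}
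\end{align}
wherever $V_j(x)\ge c_j$, and, for $s>0$ and $2\le i\le m$,
\begin{align}
k_i&\ge\sigma\Big(\frac{\bar g}{\ug}\frac{\kappa_i(s)}{s}+\kappa_i'(s)\Big),\label{C2}\\
\kappa_i(s)&\ge\theta s+(1+\varepsilon)\gamma_{i,i+1}^{-1}(s)+\frac1{\ug}\Big(\alpha_{i,i}(s)+\sum_{j\in J_i}\alpha_{i,j}\circ\gamma_{i,j}^{-1}(s)\Big).\label{C3}
\end{align}
Here, with $\bar k_{p,i}=k_p\cdots k_i$ and $\breve k_{p,i}=1+\sum_{j=p}^i\bar k_{j,i}$,
\begin{align*}
\alpha_{i,x_1}(s)&=\breve k_{1,i-1}s,\\
\alpha_{i,\rho_0}(s)&=\breve k_{2,i-1}\bar f_2(4s)+G\bar k_{1,i-1}s,\qquad\alpha_{i,1}=\alpha_{i,\rho_0}\circ\gamma_*,\\
\alpha_{i,j}(s)&=\breve k_{j,i-1}\big(\bar f_j(2s)+\bar f_{j+1}(2\sigma\kappa_j(s))\big)\\
&\quad+G\big(\bar k_{j-1,i-1}s+\bar k_{j,i-1}\sigma\kappa_j(s)\big)\qquad(2\le j<i),\\
\alpha_{i,i}(s)&=\bar f_i(2s)+Gk_{i-1}s.
\end{align*}
These are the conditions of \cite{WLJ}. The small-gain condition is needed only in the weak form
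\begin{align}
\gamma_{i,1}\le\gamma^{-1},\qquad\gamma_{i,j}\le\id\qquad(2\le i,j\le m,\ \ j<i\text{ or }j=i+1).\label{C4}
\end{align}

\subsection{Main Result}

Define the radius of a state by
\[
r=\max\{\gamma^{-1}(\breve V(x_1)),|\tilde x_2|,\ldots,|\tilde x_m|\}.
\]
It is the least $r$ such that the state lies in the box where $V_j\le\gamma(r)$ and $|\tilde x_i|\le r$ for all $j$ and $i$. Put
\begin{gather*}
\bar d=\max_{2\le i\le m}\max\{\gamma_{i,x_1}(c_{x_1}),\gamma_{i,\rho_0}(\bar\rho_0)\},\qquad
r_0=\max\{\gamma^{-1}(\max_jc_j),\bar d\}>0,\\
\psi(s)=s\gamma(s),\qquad\lambda=\ug\theta\min\{1,\eta\}.
\end{gather*}

\begin{theorem}\label{thm_main}
Let the plant \eqref{plant} be controlled by \eqref{feedback}, \eqref{rho1} and \eqref{rhoi}. Suppose that Assumptions \ref{as_plant}--\ref{as_nominal} hold, that $\rho_1$ is well defined with Lipschitz constant $k_1$, and that \eqref{C1}--\eqref{C4} hold. Then:
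\begin{enumerate}
\item Every solution satisfies
\begin{align}
\psi(r(t))\le\max\{e^{-\lambda t}\psi(r(0)),\psi(r_0)\},\qquad t\in\mathcal I.\label{decay}
\end{align}
\item The objective \eqref{objective} is achieved with
\begin{gather*}
\breve c=\gamma(r_0),\qquad\breve c_2=3\max\{r_0,\gamma_*(\gamma(r_0)),\bar\rho_0\},\\
\breve c_i=2\max\{r_0,\sigma\kappa_{i-1}(r_0)\}\quad(3\le i\le m).
\end{gather*}
\item If also $\gamma\le\id$, then \eqref{objective} is achieved with the constants of \cite{WLJ},
\begin{align*}
\breve c&=\max\{c_1,\ldots,c_{n_c},\gamma^{-1}(\bar d)\},\\
\breve c_i&=\max\Big\{3\gamma_*(\breve c),\,3\gamma^{-1}(\breve c),\,3\bar\rho_0,\,
2\max_{3\le j\le i}\max\{\sigma\kappa_{j-1}\circ\gamma_{1,j-1}^{-1}(\breve c),\gamma_{1,j}^{-1}(\breve c)\}\Big\},
\end{align*}
where $\gamma_{1,j}=\gamma_{1,2}\circ\cdots\circ\gamma_{j-1,j}$.
\end{enumerate}
\end{theorem}

The small-gain condition of \cite{WLJ} includes $\gamma_{1,2}<\id$ and the strict form of \eqref{C4}. Property 3) therefore gives \cite[Theorem 3]{WLJ}.

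\subsection{Proof of Theorem \ref{thm_main}}

The Jacobian of $e\mapsto g_i^Te/|g_i^Te|$ has norm at most $\bar g/(\ug|e|)$. By \eqref{C2}, the Jacobian of $\rho_i$ has norm at most $k_i$ away from $0$. Since $\rho_i$ is continuous at $0$, it is $k_i$-Lipschitz. The closed-loop vector field is thus locally Lipschitz, and its solutions are continuously differentiable. Fix one solution.

\subsubsection{Bounds inside the box}
At every time,
\begin{align}
|x_2|\le r+\gamma_*(\gamma(r))+\bar\rho_0,\qquad|x_{j+1}|\le r+\sigma\kappa_j(r)\quad(2\le j<m).\label{states}
\end{align}
For $2\le i\le m$, let $S_i(t)=\limsup_{h\to0}|x_i^*(t+h)-x_i^*(t)|/|h|$ be the speed of the $i$-th reference, and put $S_1=0$. The Lipschitz bounds give $S_{i+1}\le k_i(|\dot x_i|+S_i)$, and hence $S_i\le\sum_{j<i}\bar k_{j,i-1}|\dot x_j|$. Since $|\dot x_j|\le|f_j|+G|x_{j+1}|$, we obtain, for $2\le i\le m$,
\begin{align}
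|f_i|+S_i&\le\sum_{j=1}^i\breve k_{j,i-1}\bar f_j(|x_j|)+G\sum_{j=2}^i\bar k_{j-1,i-1}|x_j|\notag\\
&\le\alpha_{i,x_1}(c_{x_1})+\alpha_{i,\rho_0}(\bar\rho_0)+\alpha_{i,1}(\gamma(r))+\sum_{j=2}^i\alpha_{i,j}(r).\label{speed}
\end{align}
For the second line, insert $\bar f_1\le c_{x_1}$ and \eqref{states}, and split with $\bar f_j(a+b)\le\bar f_j(2a)+\bar f_j(2b)$, twice when $j=2$. The summands $c_{x_1}$, $\bar\rho_0$ and $\gamma_*(\gamma(r))$ give the first three terms. The summand $r$ of $|x_j|$ and, if $j<i$, the summand $\sigma\kappa_j(r)$ of $|x_{j+1}|$ together give at most $\alpha_{i,j}(r)$, because $\breve k_{j+1,i-1}\le\breve k_{j,i-1}$.

\subsubsection{Decay on the faces}
Let $\tau>0$ be a time with $r=r(\tau)\ge r_0$. Let $y$ be one of the functions $V_j(x_1(\cdot))$ or $|\tilde x_i(\cdot)|$ that equals its bound, $\gamma(r)$ or $r$ respectively, at time $\tau$. We claim that
\begin{align}
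y(\tau-h)\ge(1+\lambda h)\,y(\tau)-o(h)\qquad\text{as }h\downarrow0.\label{face}
\end{align}
Both cases use one inequality. For $p\ne0$, put $q=|g_i^Tp|\ge\ug|p|$. Since $\bar\delta|p|\le\varepsilon q$, the plant equation gives
\begin{align}
p^T\dot x_i\le q\Big(\frac{p^Tg_i}{q}x_{i+1}^*+\varepsilon|x_{i+1}^*|+(1+\varepsilon)|\tilde x_{i+1}|+\frac{|f_i|}{\ug}\Big).\label{basic}
\end{align}

Suppose that $y=V_j(x_1)$. Take $i=1$ and $p=\nabla V_j$ at time $\tau$. Then $V_j=\gamma(r)\ge c_j$, so $q\ge\ug\eta$. By \eqref{law}, the first two terms in the bracket sum to at most
\[
-\alpha_j(V_j-v_j)\le-\alpha_j((1-v_j/c_j)V_j).
\]
Also $|\tilde x_2|\le r=\gamma^{-1}(V_j)$. Hence \eqref{C1} gives $\dot y(\tau)\le-q\theta y(\tau)\le-\lambda y(\tau)$, which implies \eqref{face}.

Suppose that $y=|\tilde x_i|$. Take $p=\tilde x_i(\tau)/r$, so $q\ge\ug$. By \eqref{rhoi}, the first two terms in the bracket sum to $-\kappa_i(r)$. From $r\ge\bar d$ and \eqref{C4},
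\begin{gather*}
c_{x_1}\le\gamma_{i,x_1}^{-1}(r),\qquad\bar\rho_0\le\gamma_{i,\rho_0}^{-1}(r),\qquad\gamma(r)\le\gamma_{i,1}^{-1}(r),\\
r\le\gamma_{i,j}^{-1}(r)\quad(2\le j<i),\qquad|\tilde x_{i+1}|\le\gamma_{i,i+1}^{-1}(r).
\end{gather*}
Thus \eqref{basic}, \eqref{speed} and \eqref{C3} give, at time $\tau$,
\[
p^T\dot x_i+S_i\le q\Big(-\kappa_i(r)+(1+\varepsilon)|\tilde x_{i+1}|+\frac{|f_i|+S_i}{\ug}\Big)\le-q\theta r\le-\lambda r.
\]
This implies \eqref{face}, because $y(\tau-h)\ge p^T\tilde x_i(\tau-h)\ge r-h(p^T\dot x_i+S_i)-o(h)$.

\subsubsection{Shrinking the box}
Fix $0<\mu<\lambda$ and $R_0>r(0)$. Since $\psi\in\mathcal K_\infty$, the equation
\[
\psi(R(t))=\max\{e^{-\mu t}\psi(R_0),\psi(r_0)\}
\]
defines a continuous, nonincreasing function $R\ge r_0$. For $0\le h\le\tau$, it satisfies
\begin{align}
\frac{R(\tau-h)}{R(\tau)}\cdot\frac{\gamma(R(\tau-h))}{\gamma(R(\tau))}\le e^{\mu h}.\label{product}
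\end{align}
Both factors are at least $1$, so each is at most $e^{\mu h}$.

Suppose that $r$ reaches $R$, and let $\tau>0$ be the first time it does. Some $y$ as above then equals its bound, $\gamma(R)$ or $R$, at time $\tau$, and lies below that bound earlier. By the bound on each factor of \eqref{product},
\[
y(\tau-h)\le e^{\mu h}y(\tau)=(1+\mu h)\,y(\tau)+o(h).
\]
This contradicts \eqref{face}, since $y(\tau)>0$ and $\mu<\lambda$. Hence $r<R$ on $\mathcal I$. Letting $R_0\downarrow r(0)$ and $\mu\uparrow\lambda$ proves Property 1).

\subsubsection{Reading off the constants}
Put $\chi_2(s)=2s+\gamma_0(s)$ and $\chi_{i+1}(s)=s+\sigma\kappa_i(\chi_i(s))$. By \eqref{law} and \eqref{rhoi}, $|\tilde x_i(0)|\le\chi_i(N)$. So $r(0)\le\chi(N)$ with $\chi=\max\{\gamma^{-1},\chi_2,\ldots,\chi_m\}$, and \eqref{decay} gives
\[
r(t)\le\max\{\beta(N,t),r_0\},\qquad\beta(s,t)=\psi^{-1}\big(e^{-\lambda t}\psi(\chi(s))\big).
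\]
Here $\beta\in\mathcal{KL}$. Now $\breve V\le\gamma(r)$ and \eqref{states} give Property 2), with
\[
\breve\beta=\gamma\circ\beta,\qquad\breve\beta_2=3\max\{\beta,\gamma_*\circ\gamma\circ\beta\},\qquad
\breve\beta_i=2\max\{\beta,\sigma\kappa_{i-1}\circ\beta\}\quad(i\ge3).
\]

Finally, let $\gamma\le\id$, and let $\breve c$ be as in Property 3). Then $\gamma(\bar d)\le\gamma^{-1}(\bar d)$, so $\gamma(r_0)\le\breve c$. By \eqref{C4}, $\gamma_{1,j}\le\gamma$, so $r_0\le\gamma^{-1}(\breve c)\le\gamma_{1,j}^{-1}(\breve c)$. Each constant in Property 2) is therefore at most its counterpart in Property 3). The theorem is proved.

\begin{remark}\label{rem_complete}
If $\{x\in\X:\breve V(x)\le\gamma(\max\{r(0),r_0\})\}$ is closed in $\R^{n_1}$, then $\mathcal I=\R_+$. Indeed, $x_1$ stays in this set, and $\dot x_1,x_2,\ldots,x_m$ are bounded by \eqref{decay} and \eqref{states}. On bounded time intervals the state thus stays in a compact subset of its domain. Some condition of this kind is needed for completeness, because removing from $\X$ a point outside the level sets $\{V_j=v_j\}$ preserves every hypothesis of the theorem.
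\end{remark}

\section{Conclusion}

For a well-defined Lipschitz safety law, the gain conditions of \cite{WLJ} force exponential decrease on the faces of every sufficiently large box in a one-parameter family. Shrinking the box through the product of its two side lengths turns this into the safety estimate, with explicit transient bounds and without a small-gain theorem.

\appendices

\section{Proof of Proposition \ref{prop_regular}}\label{app_proof}

\emph{Property 1).} We follow \cite{WLJ,WLJrev}, with the geometric hypothesis made explicit. If all $b_j\ge0$, then $\rho_s=0\in\mathcal U_c$. Otherwise exactly one $b_j$ is negative, and $\rho_s=\sigma b_ja_j$ meets the $j$-th constraint with equality.

Let $k\ne j$. We have $V_j(x)>v_j$, while $V_j<v_j$ on $\{V_k=v_k\}$. By the intermediate value theorem, every segment from $x$ to $\{V_k=v_k\}$ meets $\{V_j=v_j\}$. Hence $D_k\le-D_j$. Put $d_j=\bar\alpha_j^{-1}(V_j-v_j)>0$, and define $d_k$ likewise. By \eqref{alpha}, $d_k\le D_k\le-D_j\le-d_j$, and so
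\[
b_k=-\alpha(d_k)\ge-\alpha(-d_j)\ge\sigma(1+\varepsilon)\alpha(d_j)=(1+\varepsilon)|\rho_s|\ge a_k^T\rho_s+\varepsilon|\rho_s|.
\]

\emph{Property 2).} Fix a matrix $A$, and let $P(y,b)$ be the projection of $y$ onto $\{u:Au\le b\}$. The pairs $(y,b)$ for which this polyhedron is nonempty form a convex set, and $P$ is Lipschitz on it. This is known \cite{Yen}; we include the standard active-set proof (cf.\ \cite{Bemporad}).

For each linearly independent set $I$ of rows, define the linear maps
\[
\xi_I(y,b)=(A_IA_I^T)^{-1}(A_Iy-b_I),\qquad P_I(y,b)=y-A_I^T\xi_I(y,b),
\]
with $P_\emptyset=y$. Let $C_I$ be the closed convex set on which $\xi_I\ge0$ and $AP_I\le b$. A feasible $u$ is the projection exactly when $y-u$ is a nonnegative combination of active rows. These rows can be chosen independent, by Carath\'eodory's theorem. So $P=P_I$ on $C_I$, and the sets $C_I$ cover the domain of $P$. Every segment in that domain is therefore covered by finitely many closed subsegments, on each of which $P$ equals some $P_I$. Hence $P$ has Lipschitz constant $\max_I|P_I|$.

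Under the hypotheses, $\rho_s$ is bounded and Lipschitz, and each $w_j$ is Lipschitz. Moreover, $|\rho_1-\rho_s|\le|\rho_0-\rho_s|\le M$ for a constant $M$. Replace $w_j$ by $\min\{w_j,M/\bar c_A\}$ in \eqref{UL}. This shrinks $\mathcal U_L$, but every altered right-hand side is still at least $M$. So $\rho_1$ stays feasible and remains the projection. Now $\rho_1(x)=P(\rho_0(x),b(x))$ for a fixed matrix $A$, where $b(x)$ is built from sums and products of bounded Lipschitz functions. Thus $\rho_1$ is Lipschitz.

\section{The Hypothesis on the Safety Law Is Not Automatic}\label{app_examples}

In each example the plant is $\dot x_1=u$, and Assumptions \ref{as_plant}--\ref{as_nominal} hold. In the last two, \eqref{alpha} holds with $\alpha(s)=ks$, and \eqref{C1} holds for linear $\gamma$ and large $k$.

\begin{example}[No function $\bar\alpha_1$]
On $\X=\R^2$, let $V_1(x,y)=e^{x(1+y^2)}$ and $v_1=1$. Then $D_1=x$, and $V_1$ is unbounded on $\{D_1=1\}$. So \eqref{alpha} cannot be satisfied.
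\end{example}

\begin{example}[Empty feasible set]
On $\X=(0,1)\cup(1,5)$, let $v_1=v_2=5$ and
\[
V_1(x)=5+\sgn(x-1)(x-4),\qquad V_2(x)=5+\sgn(x-1)(2-x).
\]
The unsafe sets $(0,1)\cup[4,5)$ and $(1,2]$ are disjoint. Since $D_j=V_j-5$, we may take $\bar\alpha_j=\id$. For $x\in(0,1)$, the constraints read $k(4-x)\le u\le k(2-x)$, so $\mathcal U_c(x)$ is empty.
\end{example}

\begin{example}[No constant $k_1$]
On $\X=\R$, let $V_1(x)=\ln(1+e^x)$, $v_1=\ln2$, $\bar\alpha_1=V_1-v_1$ and $\rho_0(x)=\sin(x^2)$. Then $a_1=1$ and $b_1=-kx$. For $x\le-1/(k\bar c_A)$, the set $\mathcal U_L(x)$ contains $[-1,1]$. There $\rho_1=\rho_0$, whose derivative is unbounded.
\end{example}

\end{document}
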